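# The Constellation Algorithm for Euclidean Diameter Clustering with $O(k)$ Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a set of points in Euclidean space can be partitioned into $k$ clusters of diameter at most $D$. The star clustering algorithm finds at most $k$ clusters of diameter at most $2D$. We present a randomized algorithm that, for every fixed $\varepsilon>0$, runs in expected polynomial time and finds $O(k)$ clusters of diameter at most $(\sqrt{13}/2+\varepsilon)D$, where $\sqrt{13}/2<1.803$. The hidden constant depends only on $\varepsilon$, and not on the dimension or the number of points. To our knowledge, this is the first polynomial-time algorithm to beat the factor 2 in arbitrary dimension with only a constant-factor increase in the number of clusters. At this price, it improves the pairwise similarity guarantee of star covers for every cosine threshold $5/8<\sigma<1$. We also give an on-line version that breaks a constant amortized number of clusters per update.

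## 1 Introduction

A system that organizes documents by topic should produce few clusters, and any two documents in one cluster should be similar. Aslam, Pelekhov and Rus [3] formalize this goal as covering a thresholded similarity graph by cliques. Since clique cover is intractable, they cover the graph by stars instead, and they use the geometry of the vector space model to bound the loss in similarity. Their work raises a basic question: does this geometry permit an efficient cover whose clusters are closer to cliques than stars are?

In terms of distances, a clique is a set of diameter at most $D$. If $k$ cliques suffice, then a star cover has at most $k$ clusters, each of diameter at most $2D$. This is also the guarantee of the classical algorithms of Gonzalez [7] and of Hochbaum and Shmoys [9]. In general metrics, the factor 2 cannot be improved even with many more clusters. Indeed, if all distances are 1 or 2, a cluster of diameter less than 2 is a clique, and clique cover on $n$ vertices is NP-hard to approximate within $n^{1-\varepsilon}$ [16].

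For Euclidean points and exactly $k$ clusters, Feder and Greene [5] show that the factor $1.969$ is NP-hard to attain, even in the plane. Fleischmann et al. [6] discuss the long-standing gap between this bound and 2. Factors below 2 have been available in three situations.

- If $k$ is constant, core-sets [4] give $\sqrt2+\varepsilon$; see [6].
- If the number of clusters may grow exponentially with the dimension, one can subdivide each star.
- If $O(k\log n)$ clusters are allowed, greedy set cover with the algorithm of Afshani and Hatami [1] gives $\sqrt2+\varepsilon$.

Euclidean geometry has also been exploited for objectives that sum over the points, such as bicriteria $k$-means [13] and facility location [12]. Those objectives can tolerate a few poorly served points, while the diameter cannot.

We show that $O(k)$ clusters suffice for the factor $\sqrt{13}/2+\varepsilon$, for every $k$ and in every dimension. For small $\varepsilon$, this factor is well below the hardness threshold for exactly $k$ clusters. In the vector space model with threshold $\sigma$, a star guarantees pairwise similarity $2\sigma^2-1$, and our clusters guarantee $1-(13/4+\varepsilon)(1-\sigma)$. The new bound is better for $5/8<\sigma<1$ and small $\varepsilon$. This range includes every threshold below 1 at which the star guarantee is positive.

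The algorithm starts from a fractional cover by balls. Greedy rounding of such a cover loses a logarithm: when $sk$ objects remain, a ball is only guaranteed to remove about $s$ of them. We group the points into *types* in such a way that, while many types remain, the balls must overlap in an expanding pattern. This pattern contains a *constellation*, which is a star whose satellites are entire balls. We cover the constellation by clusters that each make progress on $s^{1+\nu}$ types on average, for a constant $\nu>0$. The harmonic series in the greedy analysis then becomes a convergent one.

Several tools are borrowed. We use Maurey's sampling argument [15], candidate centers in the style of core-sets [4], and the perceptron argument [14]. Repeatedly passing to a smaller dense ball is familiar from data-dependent hashing [2]. The Gaussian threshold rounding is adapted from Karger, Motwani and Sudan [10].

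## 2 Covering Similarity Graphs with Stars and Balls

In this section we formulate the problem and collect the geometric facts that we need.

Let $X$ be a set of $n\ge1$ points in a Euclidean space, and let $D>0$. Join two points when their distance is at most $D$, and let $k$ be the minimum number of cliques that cover this graph. For unit vectors and $D^2=2(1-\sigma)$, this is the cosine similarity graph $G_\sigma$ of [3].

**Fact 2.1** *A star cover has at most $k$ stars, each of diameter at most $2D$. In $G_\sigma$ with $\sigma\ge0$, two members of a star have similarity at least $2\sigma^2-1$.*

The count holds because star centers are pairwise non-adjacent. The other bounds are the triangle inequality for distances and for angles [3, Fact 2.1].

We assume that the input is rational and, as is customary, that Gaussian variables can be sampled. We scale the inner product so that $D^2=2$. The star guarantee on the squared diameter is then 8, and our target is $13/2$.

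Fix a sufficiently small $\delta>0$ with $1/\delta$ an integer, and put
$$\theta=\sqrt\delta,\qquad J=4/\delta^2,\qquad T=2/\delta^2 .$$
The notation $O(\cdot)$ hides absolute constants in the analysis, while $O_\delta(\cdot)$ and $\Omega_\delta(\cdot)$ hide constants that depend on $\delta$. We write $B(a,r)=\{y:\|y-a\|^2\le r\}$ and call $r$ the *size* of the ball. Thus size means squared radius, and a ball of negative size is empty. Families of points are finite and may contain repetitions.

### 2.1 Enclosing balls

A *candidate center* of a family $P$ is an average of $144/\delta^4$ members of $P$, with repetition allowed. There are polynomially many candidate centers.

**Fact 2.2** *Let $B(x,\rho)$ be the smallest ball containing a nonempty subfamily $Z$ of $P$.*

*(a) If $Z\subseteq B(a,r)$, then $\|x-a\|^2+\rho\le r$.*

*(b) (Jung's bound.) $\rho\le\operatorname{diam}(Z)^2/2$.*

*(c) If $\rho\le4$, then $Z$ lies in a ball of size $\rho+\delta^2$ about a candidate center of $P$.*

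**Proof:** The center $x$ is in the convex hull of the points of $Z$ on the boundary of the ball, since otherwise moving it would shrink the ball. Let $y$ be a random such point with mean $x$, and let $y'$ be an independent copy. Then $\mathrm E\|y-a\|^2=\|x-a\|^2+\rho$ and $\mathrm E\|y-y'\|^2=2\rho$, which give (a) and (b).

The average of $h=144/\delta^4$ independent copies has expected squared distance $\rho/h$ from $x$. Some candidate center is therefore within $\sqrt{\rho/h}$ of $x$. Part (c) follows from $\rho(1+h^{-1/2})^2\le\rho+\delta^2$. □

The smallest enclosing ball can be computed in polynomial time by convex quadratic programming [11].

### 2.2 Round families

A nonempty family $P$ is *$\eta$-round in $B(a,r)$* if it lies in this ball and every ball of size $r-2\delta^2$ contains at most $\eta|P|$ of its members. A subfamily with at least a fraction $\phi$ of the members is then $(\eta/\phi)$-round in the same ball.

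**Lemma 2.3** *Let $0<\eta<1$, and let $P$ be a nonempty family that lies in a ball of size 3. In polynomial time we can find a subfamily of at least $\eta^J|P|$ members that is $\eta$-round in a ball $B(a,r)$, where $r\in\{0,\delta^2,2\delta^2,\dots,4\}$.*

**Proof:** Start with $r=4$ and a ball of this size containing $P$. Suppose that a ball of size $r-\delta^2$ about a candidate center contains more than an $\eta$ fraction of the current family. Then pass to that ball and to the members inside it, and repeat. There are at most $J$ such steps. The final family is round by Fact 2.2(c). □

Most members of a round family lie near the boundary of its ball and are nearly orthogonal to any fixed direction.

**Lemma 2.4** *Let $P$ be $\eta$-round in $B(a,r)$, with $r\le4$ and $\eta\le1/10$.*

*(a) For every vector $f$, at most $2\eta|P|$ members $y$ have $|\langle y-a,f\rangle|>2\delta\|f\|$. At most $\eta|P|$ members have $\|y-a\|^2\le r-2\delta^2$.*

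*(b) If $\|p-a\|\le4$, then all but $3\eta|P|$ members satisfy $\|p-y\|^2=\|p-a\|^2+r\pm O(\delta)$.*

*(c) If $P\subseteq B(p,R)$ with $R\le4$, then $\|p-a\|^2+r\le R+O(\delta)$.*

**Proof:** If $f$ is a unit vector and $\langle y-a,f\rangle>2\delta$, then $\|y-a-2\delta f\|^2<r-4\delta^2$. Applying this to $f$ and $-f$ gives the first claim of (a). The second claim is immediate from the definition.

For (b), expand $\|(p-a)-(y-a)\|^2$ and use (a) with $f=p-a$. For (c), note that $\|p-a\|\le4$, so at least one member satisfies the estimate in (b). □

## 3 The Off-line Constellation Algorithm

In this section we describe the algorithm and bound its number of clusters. The procedure for a single round is given in Section 4. We use the following constants, each determined by $\delta$:
$$\lambda=\frac{100^{-J}}{2(J+1)},\qquad \eta_1=\frac{\lambda}{50},\qquad \beta=\frac{\lambda\eta_1^J}{20(J+1)},\qquad \eta_0=\frac{\beta\delta}{4}.$$

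### 3.1 Sites and types

Let $L$ be the number of candidate centers of $X$. By linear programming, give these centers nonnegative weights of minimum total $k^*$, such that $B(p,1+\delta^2)$ has weight at least 1 for every $p\in X$. Fact 2.2(b) and (c) show that $1\le k^*\le k$.

Replace each center of weight $\omega$ by $\lceil L\omega\rceil$ copies. We call the members of the resulting family $\mathcal C$ *sites*. We have $|\mathcal C|\le2Lk^*$, and each ball $B(p,1+\delta^2)$ contains at least $L$ sites.

For each $p\in X$, take exactly $L$ of these sites and apply Lemma 2.3 with $\eta=\eta_0$. This gives a family $\mathcal C_p$ that is $\eta_0$-round in a ball $B(a_p,b_p)$, with
$$\eta_0^JL\le|\mathcal C_p|\le L.$$
By Lemma 2.4(c), $\|p-a_p\|^2+b_p\le1+O(\delta)$.

Choose a maximal set of representatives in $X$ such that distinct representatives $t,t'$ with $b_t=b_{t'}$ have $\|a_t-a_{t'}\|>10\delta$. The representatives are the *types*. Assign each point $p$ to a type $t$ with $b_t=b_p$ and $\|a_t-a_p\|\le10\delta$. The set $X_t$ of points assigned to $t$ satisfies
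$$X_t\subseteq B\bigl(a_t,\,1-b_t+O(\delta)\bigr).\tag{1}$$

A few random sites of a type nearly identify it. Consequently, many types must use many sites between them.

**Lemma 3.1** *Let $S$ be a set of $N$ types. For each $t\in S$, let $\mathcal C'_t\subseteq\mathcal C_t$ have at least $\beta|\mathcal C_t|$ members. Then $U=\bigcup_{t\in S}\mathcal C'_t$ has $\Omega_\delta(LN^{1/T})$ members.*

**Proof:** Let $f$ be a unit vector. By Lemma 2.4(a), at most a fraction $2\eta_0/\beta=\delta/2$ of the sites $c\in\mathcal C'_t$ have $|\langle c-a_t,f\rangle|>2\delta$. All of them have $\|c-a_t\|\le2$. Hence the mean of $\mathcal C'_t$ is within $3\delta$ of $a_t$.

The average of $T$ independent samples from $\mathcal C'_t$ has expected squared distance at most $4/T=2\delta^2$ from this mean. By Markov's inequality, at least half of the $T$-tuples from $\mathcal C'_t$ have their average within $5\delta$ of $a_t$.

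A given tuple has this property for at most one type with each value of $b_t$. Therefore
$$\tfrac12N(\beta\eta_0^JL)^T\le(J+1)|U|^T,$$
and the lemma follows. □

### 3.2 Pieces and trimming

A type may contain arbitrarily many points, and we will not always cover it at once. We keep its uncovered points partitioned into nonempty *pieces*, starting with the single piece $X_t$. A type is *live* if it has a piece.

Let $Z$ be a piece with smallest enclosing ball $B(x,\rho)$, and let $f_1,f_2,f_3$ be vectors. The *middle* of $Z$ along these vectors is
$$\{p\in Z:\ |\langle p-x,f_j\rangle|\le\delta\|f_j\|\ \text{ for } j=1,2,3\}.$$
To *trim* $Z$, we remove its middle, which may be empty. We then split the remainder into at most six pieces, according to the index and sign of a violated inequality.

**Lemma 3.2** *At most $H=6^J$ pieces of any one type are ever created.*

**Proof:** If $f$ is a unit vector, $p\in Z$ and $\langle p-x,f\rangle>\delta$, then $\|p-x-\delta f\|^2<\rho-\delta^2$. Each generation of pieces thus reduces the size of the enclosing ball by at least $\delta^2$. By (1), the initial size is at most 2. The number of pieces is at most $\sum_{i=0}^{J/2}6^i\le H$. □

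### 3.3 The algorithm

The next lemma describes one round. We prove it in Section 4.

**Lemma 3.3** *There are $s_0\ge1$ and $\nu>0$, depending only on $\delta$, with the following property. Suppose that $sk^*$ types are live, where $s\ge s_0$. In expected polynomial time we can find $\chi\ge1$ clusters of squared diameter at most $13/2+O(\theta)$, and trim at least $\chi s^{1+\nu}$ pieces, so that the clusters cover all the removed middles.*

The algorithm is summarized in Figure 1.

> 1. Solve the covering linear program, and compute the sites and types.
> 2. Give each type $t$ the single piece $X_t$.
> 3. While at least $s_0k^*$ types are live, perform a round as in Lemma 3.3 and output its clusters.
> 4. For each remaining live type, output its uncovered points as one cluster.

Figure 1: The constellation algorithm.

**Theorem 3.4** *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ such that the following holds in every dimension. Given $X$ and $D$, the constellation algorithm runs in expected polynomial time. It partitions $X$ into at most $Ck$ clusters of diameter at most $(\sqrt{13}/2+\varepsilon)D$, where $k$ is the minimum number of clusters of diameter at most $D$.*

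**Proof:** Every point is covered in Step 3 or Step 4. A point covered more than once is kept in just one cluster. By (1), the clusters of Step 4 have squared diameter at most $4+O(\delta)$. Since $D^2=2$, the diameter bound follows from Lemma 3.3 when $\delta$ is small enough.

To count the clusters, let
$$\Phi=\sum_{t\text{ live}}\bigl(H-\text{the number of trims performed on pieces of } t\bigr).$$
By Lemma 3.2 every term lies between 1 and $H$. Hence each trim reduces $\Phi$ by at least 1, and there are at most $Hn$ rounds.

At the start of any round, $k^*\le\Phi\le Hsk^*$. For $j\ge0$, consider the rounds that start with $2^jk^*\le\Phi<2^{j+1}k^*$. Together they perform fewer than $2^{j+1}k^*$ trims, and each of them has $s\ge2^j/H$. The total number of clusters is therefore at most
$$s_0k^*+\sum_{j\ge0}2^{j+1}k^*\left(\frac{H}{2^j}\right)^{1+\nu}=\left(s_0+\frac{2H^{1+\nu}}{1-2^{-\nu}}\right)k^*.$$
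This is $O_\delta(k)$. □

If $k$ is given instead of $D$, we try the pairwise distances in increasing order and stop at the first output with at most $Ck$ clusters. (The case $k\ge n$ is trivial.) This gives the first corollary below. The second follows from the identity $\|p-q\|^2=2(1-\langle p,q\rangle)$ for unit vectors.

**Corollary 3.5** *Fix $\varepsilon>0$. Given Euclidean points and an integer $k$, we can find in expected polynomial time a partition into $O_\varepsilon(k)$ clusters, whose largest diameter is at most $\sqrt{13}/2+\varepsilon$ times the optimum for $k$ clusters.*

**Corollary 3.6** *Fix $\varepsilon>0$, and suppose that $G_\sigma$ can be covered by $k$ cliques. In expected polynomial time we can partition the documents into $O_\varepsilon(k)$ clusters in which every pair has similarity at least $1-(13/4+\varepsilon)(1-\sigma)$.*

For example, at $\sigma=0.9$ the guarantee approaches $0.675$, compared with $0.62$ for stars.

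## 4 Finding and Covering a Constellation

In this section we prove Lemma 3.3. We begin with an informal picture.

Suppose that each type is a single point, that each site has $s$ types at distance 1, and that all the vectors joining sites to their types are orthogonal. Start from the ball around one site. For $M$ of its types, move to another ball containing that type, and call these $M$ balls *arms*. The arms contain about $Ms$ types in total. Two points in different arms differ by at most six orthogonal unit vectors, so their squared distance is at most 6.

In general, different arms may extend in opposite directions, which can raise the squared distance to 8. If few pairs of directions have inner product below $-\ell$, random rounding separates those pairs, and the bound becomes $6+2\ell$. On the other hand, if many types of one arm have inner product at most $-\ell$ with a fixed unit vector, then they lie in a ball of size $1-\ell^2$. Starting from this smaller ball saves $2\ell^2$. At the value of $\ell$ where "many" changes to "few" we obtain both benefits, and
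$$6+2\ell-2\ell^2\le 13/2 .$$

We now give the proof. Throughout, $s$ is sufficiently large in terms of $\delta$; this determines $s_0$.

### 4.1 The core

For each live type $t$, choose one piece $Z_t$, and let $B(x_t,\rho_t)$ be its smallest enclosing ball. Consider the bipartite graph that joins each live type $t$ to the sites in $\mathcal C_t$. Put $s'=\lceil\beta\eta_0^Js\rceil$.

**Lemma 4.1** *In polynomial time we can find a nonempty subgraph, called the core, together with a point $\mu_c$ for each of its sites, a point $m_t$ for each of its types, and a multiple $v$ of $\delta^2$ with $0\le v\le1+O(\delta)$, such that the following hold in the core.*

*(a) Each type $t$ has at least $2\beta|\mathcal C_t|$ neighbors $c$. Their points $\mu_c$ are $\frac1{10}$-round in $B(m_t,v)$.*

*(b) Each site $c$ has at least $s'$ neighbors $t$. Their points $x_t$ are $\frac1{10}$-round in a ball of size at most 4 about $\mu_c$.*

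*(c) Each edge $tc$ satisfies*
$$\|x_t-\mu_c\|^2+\rho_t\le1+O(\delta),\qquad v-2\delta^2\le\|m_t-\mu_c\|^2\le v,$$
$$|\langle m_t-\mu_c,\,x_t-m_t\rangle|=O(\delta).$$

**Proof:** The graph initially has $e_0\ge\eta_0^JLsk^*$ edges. We delete edges in four stages and write $e_i$ for the number left after stage $i$.

*Stage 1.* Round each $\rho_t$ down to a multiple of $\delta^2$. Keep only the types with the rounded value $\rho$ that carries the most edges. By (1) and Fact 2.2(a),
$$\|x_t-a_t\|^2+b_t\le1-\rho+O(\delta).$$
By Lemma 2.4(b), at least half of the edges $tc$ at each remaining type satisfy $\|x_t-c\|^2\le1-\rho+O(\delta)$. Keep these edges. Then $e_1\ge e_0/(2(J+1))$.

*Stage 2.* At each site $c$ that has neighbors, apply Lemma 2.3 with $\eta=\eta_1$ to their points $x_t$, and keep the edges of the round subfamily. Let $\mu_c$ be the center of its ball. By Lemma 2.4(c), this ball has size at most $1-\rho+O(\delta)$, which gives the first inequality of (c). We have $e_2\ge\eta_1^Je_1$. Let $\deg_2(c)$ be the degree of $c$ at this time.

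*Stage 3.* At each type $t$ that has neighbors, apply Lemma 2.3 with $\eta=1/100$ to their points $\mu_c$, and keep the edges of the round subfamily. Let $B(m_t,v_t)$ be its ball. Lemma 2.4(c) gives $\|x_t-m_t\|^2+v_t\le1+O(\delta)$.

Next delete the exceptional edges of Lemma 2.4(a) for $f=x_t-m_t$. These are at most 3% of the edges at $t$. Finally, keep only the types with the value $v_t=v$ that carries the most edges. Now (c) holds, and $e_3\ge\lambda e_2$. Let $\deg_3(t)$ be the degree of $t$ at this time.

*Stage 4.* Repeatedly delete any type $t$ whose current degree is below
$$\max\left\{\frac{\deg_3(t)}5,\ \frac{e_3|\mathcal C_t|}{5e_0}\right\},$$
and any site $c$ whose current degree is below
$$\max\left\{\frac{e_3\deg_2(c)}{5e_2},\ \frac{e_3}{5|\mathcal C|}\right\}.$$
Each of these four expressions sums to at most $e_3/5$ over its vertices. At most $4e_3/5$ edges are deleted, so the core is nonempty.

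Our bounds give $e_3/(5e_0)\ge2\beta$. This yields the degree bound in (a). It also yields $e_3/(5|\mathcal C|)\ge\beta\eta_0^Js$, which is the degree bound in (b).

A surviving type retains at least a fraction $0.97/5$ of its $\frac1{100}$-round family. A surviving site retains at least a fraction $\lambda/5$ of its $\eta_1$-round family. Both retained families are therefore $\frac1{10}$-round. □

For the rest of this section, types, sites and neighbors are those of the core.

### 4.2 The hub and its arms

Put
$$\kappa=\frac1{T(J+2)},\qquad\gamma=\frac{\kappa\theta}{10}.$$
We first find a scale at which the number of types in a ball drops sharply.

**Lemma 4.2** *In polynomial time we can find a ball $B(o_0,r)$ with $0\le r\le v$, and a set $S$ of $N\ge(s')^{\gamma^J}$ types whose points $m_t$ lie in it, such that every ball of size $r-2\delta^2$ contains $m_t$ for fewer than $N^\gamma$ types of the core.*

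**Proof:** Start with the ball $B(\mu_c,v)$ of any site $c$, and let $S$ be the set of its neighbors. Suppose that a ball of size $r-\delta^2$, about a candidate center of the family of all $m_t$, contains $m_t$ for at least $|S|^\gamma$ types. Then pass to this ball and these types, and repeat. There are at most $J$ steps, which gives the bound on $N$. The last claim follows from Fact 2.2(c). □

Let $M=\lfloor N^\kappa\rfloor$. Then $M$ tends to infinity with $s$, and $s'\le M^{O_\delta(1)}$.

**Lemma 4.3** *In polynomial time we can find a point $o$, sites $c_1,\dots,c_M$, and pairwise disjoint sets $A_1,\dots,A_M$, where $A_i$ consists of $\lceil s'/2\rceil$ neighbors of $c_i$, such that the vectors $d_i=\mu_{c_i}-o$ satisfy*
$$\|d_i\|^2\le r+v+O(\delta)\le3,\qquad|\langle d_i,d_j\rangle|\le4\delta\quad(i\ne j),\tag{2}$$
$$|\langle x_t-\mu_{c_i},d_i\rangle|\le4\delta\quad(t\in A_i).\tag{3}$$

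**Proof:** For $t\in S$, let $\mathcal C'_t$ consist of the neighbors $c$ with
$$|\langle\mu_c-m_t,\,m_t-o_0\rangle|\le2\delta\|m_t-o_0\|.$$
By Lemmas 4.1(a) and 2.4(a), these are at least four fifths of the neighbors. Thus $|\mathcal C'_t|\ge\beta|\mathcal C_t|$. Lemma 3.1 shows that the union $U$ of these sets has $\Omega_\delta(LM^{J+2})$ sites. For every $c\in U$ we have $\mu_c\in B(o_0,r+v+O(\delta))$.

Apply Lemma 2.3 with $\eta=1/(8M)$ to these points $\mu_c$. We obtain $U'\subseteq U$ with
$$|U'|\ge(8M)^{-J}|U|\ge8ML,$$
whose points are $\eta$-round in a ball about some point $o$. By Lemma 2.4(c), this ball has size at most $r+v+O(\delta)$.

We choose $c_i\in U'$ and $A_i$ for $i=1,\dots,M$ in turn. By Lemma 2.4(a), at most $2\eta M|U'|=|U'|/4$ choices of $c_i$ violate (2) with an earlier $d_j$.

At most $Ms'$ types have been used so far, and each has at most $L$ neighbors. Hence at most $4ML\le|U'|/2$ sites are adjacent to more than $s'/4$ used types.

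Choose a site $c_i$ that has neither defect. By Lemmas 4.1(b) and 2.4(a), at least $4s'/5$ of its neighbors satisfy (3). More than $s'/2$ of these are unused, and we choose $A_i$ among them. □

We call $o$ the *hub*, the sets $A_i$ the *arms*, and $A=\bigcup_iA_i$ the *constellation*. For $t\in A_i$, put $w_t=m_t-\mu_{c_i}$, and trim $Z_t$ along the three vectors
$$d_i,\qquad w_t,\qquad x_t-\mu_{c_i}.$$
Let $Y$ be the union of the removed middles. It remains to cover $Y$ with far fewer than $M$ clusters.

For $p\in Y$ of type $t\in A_i$, define
$$z_p=p-m_t,\qquad y_p=w_t+z_p,\qquad\xi_p=w_t+2z_p.$$
Then $p=o+d_i+y_p$. Now $p-x_t$ has squared norm at most $\rho_t$, and its inner product with each trimming vector is $\pm O(\delta)$. Together with Lemma 4.1(c) and (3), this gives
$$\|y_p\|^2\le1+O(\delta),\qquad|\langle y_p,d_i\rangle|=O(\delta),\qquad|\langle z_p,w_t\rangle|=O(\delta).\tag{4}$$
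Since $v-2\delta^2\le\|w_t\|^2\le v$, it follows that
$$\|z_p\|^2\le1-v+O(\delta),\qquad\langle\xi_p,w_t\rangle\ge v-O(\delta),\qquad\|\xi_p\|^2\le Q.\tag{5}$$
Here $Q=4-3v+K\delta$ for a suitable absolute constant $K$. For small $\delta$ we have $1/2\le Q\le5$.

### 4.3 Conflicts

Each point of $Y$ must be kept apart from certain arms and certain types. Say that $p$ *opposes* an arm $A_j$, other than its own, if $\langle y_p,d_j\rangle<-4\theta$. Put
$$\ell=\max\left\{\sqrt{Q(v-r)},\ \sqrt{Qv}-v\right\}+\theta,\qquad\Delta=MN^\gamma.$$

**Lemma 4.4** *Each $p\in Y$ opposes fewer than $1/\delta$ arms. Moreover, in polynomial time we can give each $p\in Y$ a list $\Lambda_p\subseteq A$ such that:*

*(a) $\langle\xi_p,w_t\rangle\le-\ell$ for $t\in\Lambda_p$, and $\langle\xi_p,w_t\rangle\ge-\ell-2\delta$ for $t\in A\setminus\Lambda_p$;*

*(b) $|\Lambda_p|\le\Delta$;*

*(c) the number of distinct lists is $M^{O_\delta(1)}$.*

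**Proof:** Suppose that $p$ opposes $1/\delta$ arms, and let $\bar d$ be the average of their vectors $d_j$. By (2), $\|\bar d\|^2\le7\delta$. Since $\|y_p\|^2\le2$, we get $|\langle y_p,\bar d\rangle|\le\sqrt{14\delta}<4\theta$, a contradiction.

To construct the list, start with $\xi'=0$. While some $t\in A$ has $|\langle\xi_p-\xi',w_t\rangle|>\delta$, add $\pm\delta w_t$ to $\xi'$, with the sign of this inner product. Each step reduces $\|\xi_p-\xi'\|^2$ by at least $2\delta^2-\delta^2v\ge\delta^2/2$. There are thus at most $10/\delta^2$ steps. Let
$$\Lambda_p=\{t\in A:\langle\xi',w_t\rangle\le-\ell-\delta\}.$$
Part (a) follows from the stopping rule. There are at most $(2|A|+1)^{10/\delta^2}$ possible vectors $\xi'$, and $|A|\le Ms'\le M^{O_\delta(1)}$. This proves (c).

For (b), let $t\in\Lambda_p\cap A_j$. Since $\ell^2\ge Q(v-r)+\delta$, we have
$$\left\|w_t+\frac\ell Q\xi_p\right\|^2\le v-\frac{\ell^2}Q\le r-\frac\delta Q\le r-2\delta^2 .$$
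Thus $m_t$ lies in the ball of size $r-2\delta^2$ about $\mu_{c_j}-(\ell/Q)\xi_p$. By Lemma 4.2, each arm contributes fewer than $N^\gamma$ types to the list. □

### 4.4 Random clusters

Put
$$\alpha=\frac{v-\theta/2}{\sqrt Q},\qquad\tau=\frac{\sqrt{2\ln(4\Delta)}}{1+\theta/6}.$$
We generate a random cluster as follows. Draw a standard Gaussian vector $g$, and *select* each type $t\in A$ with $\langle g,w_t\rangle\ge\tau\alpha$. Independently, *activate* each arm with probability $1/2$. A point $p\in Y$ joins the cluster if both of the following hold:

- its own type is selected, and no type of $\Lambda_p$ is selected;
- its own arm is active, and no arm that it opposes is active.

**Lemma 4.5** *Every cluster generated in this way has squared diameter at most $13/2+O(\theta)$.*

**Proof:** Let $p$ and $q$ be in the cluster, with types $t\in A_i$ and $t'\in A_j$. If $i=j$, then (4) gives $\|p-q\|^2\le4+O(\delta)$. Otherwise, write
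$$p-q=(d_i-d_j)+(y_p-y_q).$$
By (2), $\|d_i-d_j\|^2\le2(r+v)+O(\delta)$. Neither point opposes the arm of the other, so (4) gives $\langle d_i-d_j,y_p-y_q\rangle\le O(\theta)$.

Also $t'\notin\Lambda_p$ and $t\notin\Lambda_q$. By Lemma 4.4(a) and (5),
$$-2\langle y_p,y_q\rangle=-\langle\xi_p,w_{t'}\rangle-\langle\xi_q,w_t\rangle-2\langle z_p,z_q\rangle\le2\ell+2(1-v)+O(\delta).$$
Adding these estimates to $\|y_p\|^2+\|y_q\|^2\le2+O(\delta)$, we obtain
$$\|p-q\|^2\le4+2r+2\ell+O(\theta).$$

It remains to consider the two terms in the definition of $\ell$. For the first, the arithmetic-geometric mean inequality gives
$$4+2r+2\sqrt{Q(v-r)}\le4+2v+\frac Q2=6+\frac v2+O(\delta)\le\frac{13}2+O(\delta).$$
For the second, we use $r\le v$ and $v(4-3v)\le4/3$ to get
$$4+2r+2\bigl(\sqrt{Qv}-v\bigr)\le4+\frac4{\sqrt3}+O(\delta).$$
Since $4+4/\sqrt3<13/2$, the lemma follows. □

**Lemma 4.6** *Each $p\in Y$ joins the random cluster with probability $\Omega_\delta(M^{-1+\theta/10})$.*

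**Proof:** By Lemma 4.4, the condition on arms holds with probability at least $2^{-1/\delta}$. It is independent of the condition on types, which we now consider.

Let $t$ be the type of $p$, and let $\zeta=\xi_p/\sqrt Q$. By (5), $\|\zeta\|\le1$ and $\langle\zeta,w_t\rangle\ge\alpha$. For $t'\in\Lambda_p$, the bound $\ell\ge\sqrt{Qv}-v+\theta$ gives
$$\alpha-\langle\zeta,w_{t'}\rangle\ge\frac{v+\ell-\theta/2}{\sqrt Q}\ge\sqrt v+\frac\theta5>\left(1+\frac\theta6\right)\|w_{t'}\|.\tag{6}$$

Let $g'$ be a standard Gaussian vector, and consider the selection made by the shifted vector $g'+\tau\zeta$. It selects $t$ with probability at least $1/2$. By (6) and the Gaussian tail bound, it selects any given $t'\in\Lambda_p$ with probability at most
$$\exp\bigl(-\tau^2(1+\theta/6)^2/2\bigr)=\frac1{4\Delta}.$$
Furthermore, $\Pr[\langle g',\zeta\rangle>2]\le1/8$. There is therefore a set $\Gamma$ of Gaussian measure at least $1/8$ such that, for $g'\in\Gamma$, we have $\langle g',\zeta\rangle\le2$ and the vector $g'+\tau\zeta$ satisfies the condition on types.

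For $g'\in\Gamma$, the ratio of the Gaussian densities at $g'+\tau\zeta$ and at $g'$ is
$$\exp\bigl(-\tau\langle g',\zeta\rangle-\tau^2\|\zeta\|^2/2\bigr)\ge\exp(-2\tau-\tau^2/2).$$
Thus $g$ itself satisfies the condition on types with probability at least $\frac18\exp(-2\tau-\tau^2/2)$.

For small $\theta$ we have $(1+\theta/6)^{-2}\le1-\theta/4$. Since $\tau=O(\sqrt{\ln\Delta})$, this probability is at least $\Delta^{-1+\theta/5}$ when $\Delta$ is large. Finally, $N^\kappa\le2M$ implies $\Delta\le2M^{1+\theta/10}$, so $\Delta^{1-\theta/5}\le2M^{1-\theta/10}$. □

**Proof of Lemma 3.3:** Generate $\chi=\lfloor M^{1-\theta/20}\rfloor$ independent random clusters. Their diameters are bounded by Lemma 4.5.

Whether a point joins a cluster depends only on its type, its list, and the set of arms it opposes. By Lemma 4.4 there are only $M^{O_\delta(1)}$ such combinations, however large $Y$ is. By Lemma 4.6, the probability that some point of $Y$ is uncovered is at most
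$$M^{O_\delta(1)}\exp\bigl(-\Omega_\delta(M^{\theta/20})\bigr)\le\frac12 .$$
If this happens, we discard the clusters and try again.

The round trims $|A|\ge Ms'/2$ pieces. Since $M\ge\frac12(s')^{\kappa\gamma^J}$, the number of trims per cluster is at least
$$\tfrac12s'M^{\theta/20}=\Omega_\delta\bigl(s^{1+2\nu}\bigr),\qquad\text{where }\nu=\frac{\kappa\gamma^J\theta}{40}.$$
This is at least $s^{1+\nu}$ for large $s$. □

## 5 The On-line Constellation Algorithm

In this section we consider a collection in which points are inserted and deleted one at a time. Aslam, Pelekhov and Rus [3] measure reorganization by the number of clusters broken. They observe that some update sequences change the whole star cover at every step. The slack in Theorem 3.4 lets us bound this quantity on every sequence, using the standard method of periodic rebuilding (see, for example, [8]).

**Theorem 5.1** *Fix $\varepsilon>0$ and $D>0$, and start from the empty set. Under any sequence of insertions and deletions, we can maintain a partition into $O_\varepsilon(k)$ clusters of diameter at most $(\sqrt{13}/2+\varepsilon)D$, where $k$ is the current optimum for diameter $D$. Each update takes expected polynomial time, and the amortized number of clusters broken per update is $O_\varepsilon(1)$.*

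**Proof:** We work in phases. A phase starts with the output of the off-line algorithm, which has $m\le Ck_0$ clusters when the optimum is $k_0$. The phase lasts for $j=\max\{1,\lceil m/(2C)\rceil\}$ updates. An inserted point becomes a singleton cluster, and a deleted point is removed from its cluster. At the last update we rebuild the partition.

Before that update, at most $k_0/2$ updates have occurred, and each changes the optimum by at most 1. Hence $k\ge k_0/2$, and the number of clusters is at most $Ck_0+k_0/2\le(2C+1)k$.

A complete phase breaks at most $m+j\le(2C+1)j$ clusters. An incomplete phase loses at most one cluster per update. □

This theorem counts broken clusters. It does not bound the number of points that change cluster.

## 6 Conclusion

We have shown that, in Euclidean space of any dimension, the diameter guarantee of star covers can be improved from 2 to $\sqrt{13}/2+\varepsilon$ at the cost of a constant factor in the number of clusters. Unless P = NP, no deterministic polynomial-time algorithm achieves such an improvement in general metrics, so the gain comes from the geometry of the vector space model.

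The result concerns approximability. The constant $C(\varepsilon)$ and the exponent of the running time are very large, and we do not propose the algorithm as a practical replacement for star clustering.

Two questions remain. We do not know the smallest diameter factor attainable with $O(k)$ clusters, and we do not claim that $\sqrt{13}/2$ is optimal. We also do not know whether some factor below 2 is attainable with $(1+\varepsilon)k$ clusters, or with exactly $k$.
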